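\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Div}{div}
\newcommand{\E}{\mathbb E}
\newcommand{\m}{\mathfrak m}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Cram\'er-Rao Bounds and Efficient Estimators on Homogeneous Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{Cram\'er-Rao Bound (CRB)} of Khan and Chirikjian limits the covariance of an estimator on a reductive homogeneous space in terms of the \textit{Fisher Information Metric (FIM)}. We strengthen it using the fact that the score is a closed differential form. The result is an exact inequality with an additional nonnegative term, which can raise the bound on a variance by an arbitrarily large factor. We then determine, through second order in the inverse sample size, the best possible bound on the average variance that depends on the model only through its FIM, as well as its Bayesian counterpart. Besides the known curvature correction, it contains an explicit term of the same order, which for an invariant FIM is a weighted sum of squares computed from Lie brackets. We also classify the models in which a nondegenerate unbiased estimator attains the original CRB. Locally, their likelihoods are products of an exponential-family factor and a Riemannian Gaussian factor, and none exists on $SE(3)$. The bounds are evaluated for attitude and pose estimation.
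\end{abstract}

\begin{IEEEkeywords}
Cram\'er-Rao bound, homogeneous spaces, Lie groups, efficiency, van Trees inequality
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{ttitudes}, poses, directions and covariance matrices are all points of homogeneous spaces. When such a quantity is estimated from noisy data, the \textit{Cram\'er-Rao Bound (CRB)} is the usual benchmark for the accuracy of the estimate. Its appeal is that it sees the statistical model only through the \textit{Fisher Information Metric (FIM)}, which is often available in closed form. It is therefore natural to ask whether the CRB extracts everything that the FIM has to say.

Riemannian CRBs were obtained in \cite{hendriks,oller,smith,boumal}, and a recent account is \cite{sun}. Bounds on Lie groups appear in \cite{bonnabel,solo,labsir}, and manifold versions of the van Trees inequality \cite{gill} in \cite{jupp,bouchard}. Khan and Chirikjian \cite[Thm.~2]{KC} extended the group-theoretic CRB to reductive homogeneous spaces. Their bound reads
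\begin{equation}
\Sigma\succcurlyeq\Phi F^{-1}\Phi^\top,\label{eq:KC}
\end{equation}
where $\Sigma$ is the error covariance, $F$ is the FIM, and $\Phi$ is the cross-covariance of the error and the score. The matrix $\Phi$ accounts for bias and curvature. They left a Bayesian version for future work.

There is also a long line of refinements that use more than the FIM. The Bhattacharyya and Barankin bounds \cite{bhattacharyya,labsir} and the bounds of \cite{krishnan} require higher derivatives of the likelihood, or likelihood ratios. The expansions in \cite{efron,amari,amir} require higher moments of the likelihood derivatives and concern special classes of estimators. These results do not identify the best bound that follows from the FIM. Nor do they determine the models in which (\ref{eq:KC}) is attained, a question whose Euclidean answer is the exponential families \cite{wijsman,amari}.

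This article addresses both questions on every reductive homogeneous space. Its contributions are the following:
\begin{enumerate}
\item We add a nonnegative term to (\ref{eq:KC}), for biased and unbiased estimators, without any approximation (Theorem~\ref{thm:exact}). Like $\Phi$, the term is computed from the distribution of the error. The gain can be an arbitrarily large factor.
\item We classify the models in which a nondegenerate unbiased estimator attains (\ref{eq:KC}) on an open set (Theorem~\ref{thm:eff}). Such models can exist only when the group-theoretic error is locally a Riemannian error.
\item We find the optimal FIM-based bound on the average variance through order $m^{-2}$, where $m$ is the sample size, and construct models that attain it (Theorem~\ref{thm:opt}). The bound needs no assumption on the concentration or higher moments of the estimator. The same theorem gives the optimal van Trees bound to this order.
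\end{enumerate}

Several ingredients have precedents. Bounding the Fisher information by means of higher moments goes back at least to \cite{jarrett}. In flat space, the new term in Theorem~\ref{thm:opt} is what one obtains by minimizing the mixture-connection term of the classical covariance expansion \cite[Ch.~4]{amari} over the skewness of the score. The condition that the inverse exponential map be a gradient field, which underlies Theorem~\ref{thm:eff}, was studied for divergence functions in \cite{henmi,ay}.

\subsubsection*{Organization of the Article}
Section~\ref{sec:prelim} sets up the estimation problem. Section~\ref{sec:codazzi} introduces the tensor that determines the new second-order term. The bounds and the classification are stated in Section~\ref{sec:crb} and applied in Section~\ref{sec:app}. Section~\ref{sec:conc} concludes, and the longer proofs are in the appendices.

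\subsubsection*{Notation}
Bilinear forms are identified with their matrices. An index that appears once up and once down is summed. A tensor field is \textit{parallel} if its covariant derivative vanishes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem Formulation}
Let $\Theta=G/H$ have dimension $n$, where $G$ is a real matrix Lie group and $H$ is a closed subgroup. As in \cite{KC}, we assume that $\mathfrak g=\mathfrak h\oplus\m$ with $\Ad_H\m\subseteq\m$. Let $\Pi$ be the projection onto $\m$. A representative $g$ of $\theta=gH$ identifies $T_\theta\Theta$ with $\m$, and we put $\Exp_\theta Y\coloneqq g\exp(Y)H$.

A model is a family of densities $f(x|\theta)$ with respect to a $\sigma$-finite measure $\mu$, where $\theta$ ranges over an open set $U\subseteq\Theta$. Its score is the covector $s\coloneqq d_\theta\log f$, and its FIM is $\E[ss^\top]$.

The \textit{error} of an estimator $\hat\theta$ is $\eta=\eta(\theta,\hat\theta(x))\in T_\theta\Theta$. Here $\eta(\cdot,\cdot)$ is any Borel map such that, for $\theta$ in any given compact set and all sufficiently small $Y$,
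\begin{equation}
\eta(\theta,y)=Y\iff y=\Exp_\theta Y.\label{eq:error}
\end{equation}
Small errors thus agree with those of \cite{KC}, and the convention for large errors is left free. We write
\[
b\coloneqq\E[\eta],\qquad\zeta\coloneqq\eta-b,\qquad\Sigma\coloneqq\E[\zeta\zeta^\top],\qquad\Phi\coloneqq\E[\zeta s^\top].
\]
The estimator is \textit{unbiased} on a set if $b=0$ there. The computation in \cite[App.~B]{KC} shows that $\Phi$ is the matrix denoted there by $\boldsymbol\Pi\boldsymbol\Phi(g)\boldsymbol\Pi^\top$.

\subsection{Differential Structure of the Error}
Tensor fields on $\Theta$ are $H$-equivariant functions of $g$ with values in the tensors on $\m$. The $G$-invariant fields are the constant functions. For $X,Y\in\m$, let $D_X$ denote differentiation along $g\exp(tX)$, and put
\[
S_XY\coloneqq\tfrac12\Pi[X,Y],\qquad\nabla_X\coloneqq D_X+S_X,
\]
where $S_X$ acts on tensors as a derivation. This is Nomizu's invariant torsion-free connection, whose geodesics are $t\mapsto\Exp_\theta(tY)$ \cite[Ch.~X, Sec.~2]{KN}. Its curvature $R$ is $G$-invariant. On a Lie group, $R(X,Y)=-\frac14\ad_{[X,Y]}$. Define operators on $\m$ by
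\[
J_Y\coloneqq\Pi\,\frac{I-e^{-\ad_Y}}{\ad_Y},\qquad\Lambda_Y\coloneqq J_Y^{-1}\Pi e^{-\ad_Y}+S_Y.
\]

\begin{lemma}[Derivative of the Error]\label{lem:error}
Let $\eta$ be a smooth vector field such that $\Exp_\theta\eta$ is constant and $J_\eta$ is invertible. Then $\nabla_X\eta=-\Lambda_\eta X$. Moreover,
\begin{equation}
\Lambda_Y=I+\Lambda^{(2)}_Y-\tfrac1{12}(\nabla_YR)(\cdot,Y)Y+O(|Y|^4),\qquad
\Lambda_Y^{(2)}=-\tfrac13R(\cdot,Y)Y=\tfrac13\Pi\ad_Y^2-S_Y^2.\label{eq:Lambda}
\end{equation}
\end{lemma}
\begin{proof}
The curve $g\exp(tX)\exp(\eta_t)$ stays in one coset, so its left-trivialized velocity lies in $\mathfrak h$. This says that $\Pi e^{-\ad_\eta}X+J_\eta D_X\eta=0$. Since $S_X\eta=-S_\eta X$, the first claim follows. Multiplying out the power series gives the last expression for $\Lambda^{(2)}_Y$.

The expansion in terms of $R$ is standard (cf.\ \cite{pennec}). The Jacobi field along $\Exp_\theta(tY)$ with initial value $X$ and initial derivative $-\Lambda_YX$ vanishes at $t=1$. Put $R_0=R(\cdot,Y)Y$ and $R_1=(\nabla_YR)(\cdot,Y)Y$. Integrating the Jacobi equation in a parallel frame gives
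$(I-R_0/6-R_1/12)\Lambda_Y=I-R_0/2-R_1/6+O(|Y|^4)$.
\end{proof}

Theorems~\ref{thm:exact} and~\ref{thm:eff} use regularity conditions of the customary kind. We call a model and estimator \textit{regular} on $U$ if:
\begin{itemize}
\item for every $x$, the function $f$ is positive and smooth in $\theta$, and $\eta$ satisfies the hypotheses of Lemma~\ref{lem:error} with $\Exp_\theta\eta=\hat\theta(x)$;
\item $s$, $\Lambda_\eta$ and $|\eta|^2$ are square integrable, $b$, $\Sigma$ and $\Phi$ are smooth, and $\Sigma$, $\Phi$ and the FIM are invertible;
\item the expectations that we differentiate may be differentiated under the integral sign.
\end{itemize}
Differentiating $\E[\zeta]=0$ then gives $\Phi=-\E[\nabla\zeta]=\E[\Lambda_\eta]+\nabla b$.

\section{The Codazzi Tensor of the FIM}\label{sec:codazzi}
Let $F$ and $W$ be smooth Riemannian metrics on $U$. The first plays the role of the FIM, and the second defines the loss $W(\eta,\eta)$. Put $B\coloneqq F^{-1}W$ and
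\[
N_{ijk}\coloneqq\nabla_iF_{jk},\qquad C_{ijk}\coloneqq N_{ijk}-N_{jik}.
\]
The tensor $C$ measures the failure of $F$ to satisfy the Codazzi equation. A basis $e_1,\dots,e_n$ of a tangent space is \textit{adapted} if $F=I$ and $W=\diag(w_1,\dots,w_n)$ in it. In such a basis, define
\begin{equation}
\Delta\coloneqq\sum_k\Lambda^{(2)}_{e_k},\qquad\kappa\coloneqq2\tr(B\Delta),\qquad
\gamma\coloneqq\frac12\sum_{i,j,k}\frac{w_iw_j}{w_i+w_j+w_k}\,C_{ijk}^2.\label{eq:gamma}
\end{equation}
The scalar $\kappa$ will be the known curvature correction, and $\gamma$ the new term. We also need the tensors
\[
T_{ijk}\coloneqq\frac{w_iw_j\,C_{ijk}}{w_i+w_j+w_k},\qquad
\tau_{ijk}\coloneqq\frac{w_iN_{ijk}+w_jN_{jki}+w_kN_{kij}}{w_i+w_j+w_k},\qquad M\coloneqq N-\tau.
\]

\begin{lemma}[Properties of $C$ and $\gamma$]\label{lem:gamma}
These quantities are smooth and independent of the adapted basis, and they have the following properties.
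\begin{enumerate}
\item $\tau$ is totally symmetric, $T_{ijk}=-T_{jik}$, and $w_iM_{ijk}=T_{ijk}+T_{ikj}$.
\item $\sum w_iM_{ijk}^2=\sum w_iM_{ijk}N_{ijk}=2\gamma$.
\item If $F$ is $G$-invariant and $c_{ijk}\coloneqq F(\Pi[e_i,e_j],e_k)$, then
\begin{equation}
C_{ijk}=-c_{ijk}+\tfrac12(c_{jki}+c_{kij}).\label{eq:Cinv}
\end{equation}
In this case $\gamma=0$ if and only if $F$ is naturally reductive, i.e., $c_{ijk}=-c_{ikj}$. On a connected Lie group this means that $F$ is bi-invariant.
\end{enumerate}
\end{lemma}
\begin{proof}
Multiplication by $w_i$ is the action of $B$ on one slot of a tensor. The sum of the three such actions is invertible and smooth in $\theta$, which gives the first assertion. Property 1 follows by substitution. It implies $\sum w_iM_{ijk}\tau_{ijk}=0$, so that
\[
\sum w_iM_{ijk}^2=\sum w_iM_{ijk}N_{ijk}=2\sum T_{ijk}N_{ijk}=\sum T_{ijk}C_{ijk}=2\gamma.
\]
For invariant $F$ we have $N_{ijk}=-\frac12(c_{ijk}+c_{ikj})$, which gives (\ref{eq:Cinv}) and $N(X,X,X)=0$. Now $\gamma=0$ means that $N$ is totally symmetric, and by polarization this holds exactly when $N=0$.
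\end{proof}

\section{The Improved Cram\'er-Rao Bound}\label{sec:crb}
\subsection{The Exact Bound}
The best linear approximation of the score by the centered error is
\[
\omega\coloneqq K\zeta,\qquad K\coloneqq\Phi^\top\Sigma^{-1}.
\]
Inequality (\ref{eq:KC}) amounts to discarding the residual $s-\omega$. However, $s$ is a closed form in $\theta$, so the residual cannot vanish identically unless $\omega$ is closed. To quantify this, define
\begin{align}
\mathcal C_{ij}^k&\coloneqq\E[(\nabla_i\omega_j-\nabla_j\omega_i)\zeta^k]
=(\nabla_iK_{jl}-\nabla_jK_{il})\Sigma^{lk}+\E\big[\big((K\Lambda_\eta)_{ij}-(K\Lambda_\eta)_{ji}\big)\zeta^k\big],\label{eq:curl}\\
Z_i^k&\coloneqq\nabla_i\zeta^k+\omega_i\zeta^k=\omega_i\zeta^k-(\Lambda_\eta)^k_i-\nabla_ib^k.\nonumber
\end{align}
For an array $a^{ij}_k=-a^{ji}_k$, let $\xi_a$ be the random vector with components $\xi_a^j=a_k^{ij}Z_i^k$. For $A\succ0$, set
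\begin{equation}
\Gamma(A)\coloneqq\sup_a\Big\{a_k^{ij}\mathcal C_{ij}^k-\E[\xi_a^\top A^{-1}\xi_a]\Big\}.\label{eq:Gamma}
\end{equation}
This is a finite-dimensional concave quadratic problem. Clearly $\Gamma(A)\ge0$, and $\Gamma(A)>0$ if and only if $\mathcal C\ne0$.

\begin{theorem}[Improved CRB on Homogeneous Spaces]\label{thm:exact}
Let the model and estimator be regular, with FIM $F$. At every $\theta\in U$ and for all $A,W\succ0$,
\begin{align}
\tr(AF)&\ge\tr(A\Phi^\top\Sigma^{-1}\Phi)+\Gamma(A),\label{eq:exactA}\\
\tr(W\Sigma)&\ge\tr(W\Phi F^{-1}\Phi^\top)+\Gamma(F^{-1}\Phi^\top W\Phi F^{-1}).\label{eq:exactW}
\end{align}
\end{theorem}
\begin{proof}
The residual $r\coloneqq s-\omega$ is orthogonal to $\zeta$, so
\begin{equation}
\E[ss^\top]=\Phi^\top\Sigma^{-1}\Phi+\E[rr^\top].\label{eq:pyth}
\end{equation}
We have $\E[Z_j^k]=-\Phi_j^k+\Phi_j^k=0$ throughout $U$. Differentiating gives $\E[\nabla_iZ_j^k]=-\E[s_iZ_j^k]$. In a coordinate frame, the definition of $Z$ gives
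\[
\nabla_iZ_j-\nabla_jZ_i=R(\partial_i,\partial_j)\zeta+(\nabla_i\omega_j-\nabla_j\omega_i)\zeta+\omega_jZ_i-\omega_iZ_j.
\]
The curvature term has mean zero. Taking expectations, we obtain
\[
\mathcal C_{ij}^k=\E[r_jZ_i^k-r_iZ_j^k].
\]
Hence $a_k^{ij}\mathcal C_{ij}^k=2\E[r^\top\xi_a]\le\E[r^\top Ar]+\E[\xi_a^\top A^{-1}\xi_a]$. Together with (\ref{eq:pyth}), this proves (\ref{eq:exactA}).

Let $\Sigma_0=\Phi F^{-1}\Phi^\top$. From $(\Sigma-\Sigma_0)\Sigma^{-1}(\Sigma-\Sigma_0)\succcurlyeq0$ we get
\[
\Sigma-\Sigma_0\succcurlyeq\Sigma_0-\Sigma_0\Sigma^{-1}\Sigma_0=\Phi F^{-1}(F-\Phi^\top\Sigma^{-1}\Phi)F^{-1}\Phi^\top.
\]
Taking the trace against $W$ and using (\ref{eq:exactA}) proves (\ref{eq:exactW}).
\end{proof}

Dropping $\Gamma$ from (\ref{eq:exactW}) and letting $W$ vary recovers (\ref{eq:KC}).

\subsection{Efficient Estimators}
An estimator is \textit{efficient} on $U$ if equality holds in (\ref{eq:KC}) throughout $U$. This means that its centered error is a linear function of the score (cf.\ \cite[Cor.~2]{KC}). The next theorem determines when that can happen.

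\begin{theorem}[Classification of Efficient Models]\label{thm:eff}
Let the model and estimator be regular, with $b=0$ on $U$. Suppose that the distribution of $\hat\theta$ is not concentrated on a set of volume zero, and that $\Phi$ has no negative eigenvalue. Then $\hat\theta$ is efficient on $U$ if and only if every point of $U$ has a neighborhood on which, for almost every $x$,
\begin{equation}
f(x|\theta)=h(x)\exp\Big(\psi(t)+\psi'(t)^\top\big(\hat t(x)-t\big)-\tfrac12K_*(\eta,\eta)\Big).\label{eq:class}
\end{equation}
Here, for some $0\le p\le n$:
\begin{enumerate}
\item $t=t(\theta)\in\mathbb R^p$ has a parallel differential, and $\hat t\coloneqq t+dt(\eta)$, which does not depend on $\theta$;
\item $\psi$ is smooth, with positive definite Hessian;
\item $K_*$ is a parallel positive semidefinite form of rank $n-p$, and $K_*+dt^\top dt\succ0$.
\end{enumerate}
\end{theorem}
\begin{proof}
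See Appendix~\ref{app:eff}.
\end{proof}

For $p=n$, (\ref{eq:class}) is an exponential family in its mean parametrization. The case $p=0$ includes the Riemannian Gaussian distributions on positive definite matrices \cite{said}.

The condition on $\Phi$ holds when the errors are small enough that $\|\Lambda_\eta-I\|<1$. On $SE(2)$ and $SE(3)$ it holds automatically for the principal logarithm, since $\Lambda_\eta=\frac12\ad_\eta\coth(\frac12\ad_\eta)$ is then block triangular with symmetric positive definite diagonal blocks. The condition on the distribution excludes a trivial case: on a sample space with $n+1$ points, the components of $\zeta$ span all functions of mean zero, so every regular estimator is efficient.

\begin{corollary}[Non-Attainability]\label{cor:none}
An efficient estimator satisfying the hypotheses of Theorem~\ref{thm:eff} can exist only if $\nabla$ is locally the Levi-Civita connection of a Riemannian metric. In particular, none exists for any model on an open subset of $SE(d)$, $SL(d,\mathbb R)$ or $GL(d,\mathbb R)$, where $d\ge2$.
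\end{corollary}
\begin{proof}
The metric $K_*+dt^\top dt$ is parallel, so every $R(X,Y)$ is skew-symmetric with respect to it. Each of the listed groups has a nonzero nilpotent operator $\ad_{[X,Y]}$: take $[X,Y]$ to be a translation, or an off-diagonal matrix unit. Such an operator cannot be skew-symmetric.
\end{proof}

\subsection{The Optimal Bound on the Variance}
We now remove the estimator from the right-hand side of the bound. Fix $F$ and $W$ as in Section~\ref{sec:codazzi}, and a probability measure $\rho$ with a smooth, compactly supported density on $U$.

Call a model \textit{$m$-admissible} if it is defined near the support of $\rho$, its density is jointly measurable and $C^1$ in $\theta$, and its FIM is $\preccurlyeq mF$. The main example is $m$ independent samples from a model with FIM $F$. Let $\mathcal R_m$ be the infimum of the risk
\[
\int\E[W(\eta,\eta)]\,d\rho
\]
over all $m$-admissible models and all estimators that are unbiased on the support of $\rho$. Let $\mathcal R_m^*$ be the same infimum without unbiasedness. These are the largest lower bounds on the risk that are valid for all such models.

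Write $\Div V=\nabla_iV^i$. Let $u$ be the covector field on $\{\rho>0\}$ for which
\begin{equation}
\int\big(\Div V+u(V)\big)\,d\rho=0\quad\text{for every $C^1$ vector field $V$}.\label{eq:div}
\end{equation}
In coordinates, $u$ is $d\log\rho$ plus a smooth form. It lies in $L^2(\rho)$, because a nonnegative smooth density with compact support satisfies $|d\rho|^2\le\mathrm{const}\cdot\rho$. Put $\beta_j\coloneqq\nabla_iB^i_j+u_iB^i_j$.

\begin{theorem}[Optimal Second-Order CRB and van Trees Bound]\label{thm:opt}
As $m\to\infty$,
\begin{align}
\mathcal R_m&=\frac1m\int\tr B\,d\rho+\frac1{m^2}\int(\kappa+\gamma)\,d\rho+o(m^{-2}),\label{eq:opt}\\
\mathcal R^*_m&=\frac1m\int\tr B\,d\rho+\frac1{m^2}\int(\kappa+\gamma-\beta^\top W^{-1}\beta)\,d\rho+o(m^{-2}).\label{eq:bayes}
\end{align}
Both expansions remain true if the FIM is required to equal $mF$. There are such models, with unbiased estimators, for which $\tr(W\Sigma)=m^{-1}\tr B+m^{-2}(\kappa+\gamma)+o(m^{-2})$ uniformly on the support of $\rho$.
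\end{theorem}
\begin{proof}
The lower bounds are proved in Appendix~\ref{app:lower}, and the models are constructed in Appendix~\ref{app:upper}.
\end{proof}

To compare with (\ref{eq:KC}), consider a concentrated unbiased estimator with $\Sigma\sim F^{-1}/m$. It has $\Phi=I+\Delta/m+o(1/m)$, so (\ref{eq:KC}) yields $m^{-1}\tr B+m^{-2}\kappa+o(m^{-2})$. Thus $\gamma$ is exactly what (\ref{eq:KC}) misses at this order. The term is present even on $\mathbb R^n$, where $\kappa=0$, and where $\gamma$ vanishes identically only if $F$ is locally a Hessian.

\begin{corollary}[Invariant FIMs]\label{cor:inv}
Let $F$ and $W$ be $G$-invariant, so that $\tr B$, $\kappa$ and $\gamma$ are constants. Every estimator that is based on $m$ independent samples and is unbiased on $U$ satisfies
\[
\sup_{\theta\in U}\tr(W\Sigma)\ge\frac{\tr B}{m}+\frac{\kappa+\gamma}{m^2}-o(m^{-2}),
\]
with a remainder that does not depend on the estimator. Here $\gamma>0$ unless $F$ is naturally reductive.
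\end{corollary}
\begin{proof}
Apply (\ref{eq:opt}) with any $\rho$, and use Lemma~\ref{lem:gamma}.
\end{proof}

\begin{remark}[The Curvature Coefficient]
The approximate bound \cite[Cor.~1]{KC} has $\frac1{12}\Pi\ad_\eta^2$ in place of $\Lambda^{(2)}_\eta$. The two agree on Lie groups. They differ in general, because a lift that is frozen at one point can have a nonzero bias Jacobian even when $b\equiv0$. On the unit sphere $S^n$ with $F=W=I$, Theorem~\ref{thm:opt} gives the attainable coefficient $-\frac23n(n-1)$, in agreement with \cite{smith}. The factor $\frac1{12}$ would give the larger value $-\frac16n(n-1)$. All our comparisons are with the exact bound (\ref{eq:KC}).
\end{remark}

\section{Applications}\label{sec:app}
\subsubsection*{\textbf{Example 1.} An Unbounded Gain on the Heisenberg Group}
Let the only nonzero bracket be $[E_1,E_2]=E_3$, so that $\Lambda_Y=I$. Consider a regular unbiased estimator whose covariance is the constant matrix $\diag(\sigma_1^2,\sigma_2^2,\sigma_3^2)$. Suppose that $\E[\eta_i^2\eta_3^2]\le k\sigma_i^2\sigma_3^2$ for $i=1,2$. Then $\Phi=I$, $\mathcal C_{12}^3=-1$ by (\ref{eq:curl}), and $Z_i^3=\eta_i\eta_3/\sigma_i^2$ for $i=1,2$.

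In (\ref{eq:Gamma}), keep only $a_3^{12}=-a_3^{21}$. Take $A=\diag(1/F_{11},1/F_{22},\alpha)$ and let $\alpha\downarrow0$. With $\nu=(F_{11}\sigma_1^2)^{-1}+(F_{22}\sigma_2^2)^{-1}$, inequality (\ref{eq:exactA}) becomes $2-\nu\ge(k\sigma_3^2F_{11}F_{22}\,\nu)^{-1}$. Since $\nu(2-\nu)\le1$,
\begin{equation}
\sigma_3^2\ge\frac1{kF_{11}F_{22}}.\label{eq:heis}
\end{equation}
Uncertainty along two directions therefore forces an error along their bracket, however large $F_{33}$ is.

Suppose that we observe $\hat\theta=g\exp(Y)$ with $Y\sim\mathcal N(0,\diag(v_1,v_2,v_3))$. Then $k=1$ and
\[
F=\diag\Big(\frac1{v_1}+\frac{v_2}{4v_3},\ \frac1{v_2}+\frac{v_1}{4v_3},\ \frac1{v_3}\Big),
\]
so (\ref{eq:heis}) is an equality when $v_1v_2=4v_3$. Next, let $v=(1,1,1)$ with probability $1-\delta$ and $v=(\delta,\delta,\delta^2)$ with probability $\delta$, the choice being observed. Then $F_{11}=F_{22}\le5/2$, $F_{33}\ge1/\delta$, and we may take $k=(1-\delta)^{-2}$. The lower bound on $\sigma_3^2$ given by (\ref{eq:KC}) is at most $\delta$. The one given by (\ref{eq:heis}) is at least $4(1-\delta)^2/25$.

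\subsubsection*{\textbf{Example 2.} Attitude Estimation}
On $SO(3)$, let $F=\diag(f_1,f_2,f_3)$ be left-invariant, as in Wahba's problem, and put $\bar f=\frac13\tr F$. Take $W=I$, so that the loss is the squared error angle. By (\ref{eq:Cinv}), $C_{ijk}^2=9(f_k-\bar f)^2/(4\det F)$ for distinct $i,j,k$, and the other components vanish. Hence
\[
\kappa=-\frac{\tr F}{3\det F},\qquad\gamma=\frac{9\sum_kf_k(f_k-\bar f)^2}{4(\det F)^2\tr(F^{-1})}.
\]
If $\rho$ is the Haar measure, then $\beta=0$. The bound with coefficient $\kappa+\gamma$ therefore holds for the average risk of every estimator, biased or not. For $F=\diag(1,1,\delta)$ with $\delta\to0$, which describes nearly collinear reference directions, $\kappa\sim-2/(3\delta)$ and $\gamma\sim1/(2\delta)$. The new term cancels three quarters of the curvature correction.

\subsubsection*{\textbf{Example 3.} Pose Estimation from Landmarks}
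Consider the landmark model of \cite[Sec.~V]{KC}, parametrized by the inverse $g\in SE(3)$ of the pose. The points $g\mathbf a_1,\dots,g\mathbf a_L$ are observed in standard Gaussian noise. Suppose that $\sum_l\mathbf a_l=0$ and $\sum_l(|\mathbf a_l|^2I-\mathbf a_l\mathbf a_l^\top)=\alpha I$ with $\alpha>0$. Then $F=\diag(\alpha I,LI)$ is left-invariant, with the rotations listed first.

Take $W=\diag(cI,I)$ with $c>0$, and let $r_i,t_i$ be the adapted rotations and translations. Up to antisymmetry in the first two slots, the nonzero components of $C$ are
\[
C(r_i,t_j,t_k)=-\frac{\varepsilon_{ijk}}{2\sqrt\alpha},\qquad C(t_j,t_k,r_i)=\frac{\varepsilon_{ijk}}{\sqrt\alpha},
\]
where $\varepsilon_{ijk}$ is the permutation symbol. Also $\Delta=-I/(6\alpha)$. It follows that
\[
\kappa=-\frac c{\alpha^2}-\frac1{\alpha L},\qquad\kappa+\gamma=-\frac c{\alpha^2}+\frac1{2\alpha L}.
\]
The translational part of the second-order correction is negative in (\ref{eq:KC}) and positive in the optimal bound.

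\section{Conclusion}\label{sec:conc}
The closedness of the score adds a term to the CRB on homogeneous spaces and determines the models in which the original bound is attained. With the term $\gamma$ included, the CRB and the van Trees bound are optimal through second order among all bounds that depend on the model only through its FIM.

This optimality concerns the averaged risk and the class of all models with a given FIM. For a particular model, bounds that use more of the likelihood may be larger. It remains open to find the optimal coefficients beyond second order, and to extend the classification to biased estimators.

\appendices
\section{Proof of Theorem~\ref{thm:eff}}\label{app:eff}
\subsubsection*{Sufficiency}
Let $Y$ be small and $c(\sigma)=\Exp_\theta(\sigma Y)$. Let $j$ be the Jacobi field along $c$ with $j(0)=X$ and $j(1)=0$, so that $j'(0)=-\Lambda_YX$. Since $dt$ and $K_*$ are parallel, the Jacobi equation shows that $dt(j)$ and $K_*(j,\dot c)$ are affine in $\sigma$. Hence
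\begin{equation}
dt(\Lambda_YX)=dt(X),\qquad K_*(\Lambda_YX,Y)=K_*(X,Y).\label{eq:gauss}
\end{equation}
The maps $\det J_Y$ and $(\det J_Y)\Lambda_Y$ are real analytic on all of $\m$, so (\ref{eq:gauss}) holds whenever $J_Y$ is invertible. By Lemma~\ref{lem:error}, $\hat t$ is independent of $\theta$, and the differential of the exponent in (\ref{eq:class}) is $(dt^\top\psi''dt+K_*)\eta$. Under (\ref{eq:class}) the score is thus an invertible linear function of $\eta$, which gives equality in (\ref{eq:KC}).

\subsubsection*{Necessity}
Suppose that $\hat\theta$ is efficient. By (\ref{eq:pyth}), $s=K\eta$ almost surely for each $\theta$. By continuity and a countable dense set of parameters, for almost every $x$ this holds on all of $U$. In view of the previous paragraph, it suffices to show that locally $K=dt^\top\psi''dt+K_*$.

\textit{Step 1: Integrability conditions.} The form $K\eta$ is closed. At a fixed $\theta$, this says that the identities
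\[
(\nabla_XK)(Z,Y)-(\nabla_ZK)(X,Y)=K(Z,\Lambda_YX)-K(X,\Lambda_YZ),\qquad X,Z\in\m,
\]
hold almost surely at $Y=\eta$. The map $\Exp_\theta$ sends null sets to null sets, so they hold for a set of $Y$ of positive measure. After multiplication by $\det J_Y$ they are analytic on $\m$, so they hold for all small $Y$.

We compare Taylor coefficients using (\ref{eq:Lambda}). Degree zero shows that $K$ is symmetric. Degree one shows that $\nabla K$ is totally symmetric. Degrees two and three show that $R(\cdot,Y)Y$ and $(\nabla_YR)(\cdot,Y)Y$ are self-adjoint with respect to $K$. Finally, $\Phi=\Sigma K$ is invertible and similar to $\Sigma^{1/2}K\Sigma^{1/2}$, so $K\succ0$.

In this appendix, write $N\coloneqq\nabla K$. We regard $K$ as a function on the set of $g_0\exp(Y)h$, with $Y\in\m$ small and $h$ in the identity component of $H$. The tensors $R$ and $S$ are constant there. We have
\begin{align}
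N(X,Y,Z)&=(D_XK)(Y,Z)-K(S_XY,Z)-K(Y,S_XZ),\label{eq:N1}\\
3N(X,Y,Z)&=(D_XK)(Y,Z)+(D_YK)(Z,X)+(D_ZK)(X,Y).\label{eq:N2}
\end{align}
The first is the definition, and the second is its cyclic sum.

\textit{Step 2: Splitting the curvature.} Put $[xz|yw]\coloneqq K(R(x,y)w+R(x,w)y,z)$. It is symmetric in $y,w$ and, by Step 1, in $x,z$. Polarizing $R(Y,Y)Y=0$ gives
\[
[xz|yw]+[yz|xw]+[wz|xy]=0.
\]
Write this relation with each of the four letters in the role of $z$. Adding those for $z$ and $x$ and subtracting the other two yields $[xz|yw]=[yw|xz]$. The first Bianchi identity gives
\begin{equation}
3K(R(x,y)w,z)=[xz|yw]-[yz|xw],\label{eq:polar}
\end{equation}
and the right-hand side is now seen to be antisymmetric in $z,w$. So every $R(X,Y)$ is $K$-skew, and $R$ has all the algebraic symmetries of a Riemannian curvature tensor.

At one point, decompose $\m=V_0\oplus V_1\oplus\dots\oplus V_q$ orthogonally, where $V_0$ is the common kernel of the operators $R(X,Y)$ and the other summands are irreducible under them. Pair symmetry gives $R(V_0,\cdot)=0$ and $R(V_a,V_b)=0$ for $a\ne b$. By the first Bianchi identity, $R(V_a,V_a)$ then annihilates $V_b$. Thus $R$ is a direct sum of nonzero tensors $R_a$ on the $V_a$ with $a\ge1$, and these modules are pairwise inequivalent. By Schur's lemma, at every point
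\begin{equation}
K=K_0\oplus\lambda_1K_1\oplus\dots\oplus\lambda_qK_q,\label{eq:blocks}
\end{equation}
where $K_1,\dots,K_q$ are fixed inner products and only $K_0$ and the scalars $\lambda_a>0$ vary. Put $V_+=V_1\oplus\dots\oplus V_q$.

\textit{Step 3: $D_ZK=0$ for $Z\in V_+$.} Differentiate the identity $K(R(X,Y)Y,Y)=0$ covariantly in the direction $Y$. The operator $(\nabla_YR)(\cdot,Y)Y$ is self-adjoint and annihilates $Y$, so we are left with $N(Y,Y,Z)=0$ for $Z=R(X,Y)Y$. Applying $D_Y$ to the same identity gives $(D_YK)(Y,Z)=0$. By (\ref{eq:N2}), $(D_ZK)(Y,Y)=0$.

Take $X\in V_a$, so that $Z$ depends only on the component $Y_a$ of $Y$. Choosing $Y=Y_a$ gives $D_Z\lambda_a=0$. Varying the other components and using (\ref{eq:blocks}) then gives $D_ZK=0$. These vectors $Z$ span $V_a$, by (\ref{eq:polar}) and irreducibility.

\textit{Step 4: $D_X\lambda_a=0$ for $X\in V_0$.} For $Y\in V_a$, equations (\ref{eq:N1}), (\ref{eq:N2}) and Step 3 give $K(S_XY,Y)=\frac13(D_XK)(Y,Y)$. Hence the diagonal block of $S_X$ on $V_a$ is $\sigma I+\Omega$, where $\Omega$ is skew and $\sigma=\frac13D_X\log\lambda_a$. Since $R$ is invariant,
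\[
(\nabla_xR)(y,z)=[S_x,R(y,z)]-R(S_xy,z)-R(y,S_xz).
\]
For $Y,Y'\in V_a$, the second Bianchi identity therefore reads
$[S_X,R(Y,Y')]=2R(S_XY,Y')+2R(Y,S_XY')$. Its diagonal block on $V_a$ is
\[
[\Omega,R_a(Y,Y')]=4\sigma R_a(Y,Y')+2R_a(\Omega Y,Y')+2R_a(Y,\Omega Y').
\]
Take the tensor inner product with $R_a$. A skew operator acting on one slot of $R_a$ produces a tensor orthogonal to $R_a$. Thus $4\sigma|R_a|^2=0$, and $\sigma=0$.

\textit{Step 5: A parallel splitting.} Let $\mathfrak p$ be the space of $Y\in\m$ such that, at every point, $D_YK=0$ and $(D_XK)(Y,\cdot)=0$ for all $X\in\m$. It is invariant under the identity component of $H$, so it defines a distribution near $g_0H$. By Steps 3 and 4, it contains $V_+$. We claim that it is parallel, i.e., that $S_XY\in\mathfrak p$ for $X\in\m$ and $Y\in\mathfrak p$.

By (\ref{eq:N2}), $N(Y,\cdot,\cdot)=0$. By (\ref{eq:N1}), the form $K(S_xy,z)$ is then alternating on triples that have a member in $\mathfrak p$. In particular, $S_Y$ is $K$-skew and $K(S_YX,Z)=K(S_XZ,Y)$. Differentiating the last identity gives
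\begin{equation}
(D_{X'}K)(S_YX,\cdot)=0\quad\text{for all }X,X'\in\m.\label{eq:half}
\end{equation}
By (\ref{eq:N2}), it follows that $N(S_YX,S_YX',\cdot)=0$.

Because the curvature is $K$-skew, the Ricci identity shows that $\nabla N$ is totally symmetric. Also $(\nabla_XN)(Y,X',Z)=N(S_YX,X',Z)$, so the right-hand side is symmetric in $X,X'$. Hence
\[
N(S_Y^2X,X',Z)=N(S_YX',S_YX,Z)=0.
\]
A skew operator has the same range as its square, so $N(S_YX,\cdot,\cdot)=0$. Now (\ref{eq:N2}) and (\ref{eq:half}) give $D_{S_YX}K=0$. Thus $S_XY=-S_YX\in\mathfrak p$, as claimed.

Since $N(\mathfrak p,\cdot,\cdot)=0$, the $K$-orthogonal complement $\mathfrak p^\perp$ is parallel too. So is the form $K_*$ that equals $K$ on $\mathfrak p$ and has kernel $\mathfrak p^\perp$. The bundle $\mathfrak p^\perp\subseteq V_0$ is flat, so it has a local parallel frame. The dual forms that annihilate $\mathfrak p$ are parallel, hence closed, hence locally equal to $dt^1,\dots,dt^p$. Write $K-K_*=k_{ab}\,dt^adt^b$. The symmetry of $N=dk_{ab}\otimes dt^adt^b$ says that $k_{ab}$ depends only on $t$ and that $\partial_ck_{ab}$ is totally symmetric. By the Poincar\'e lemma, $k=\psi''$ locally.\hfill$\square$

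\section{Proof of Theorem~\ref{thm:opt}: Lower Bounds}\label{app:lower}
The idea is to rotate the error, by an amount that depends on the error itself, before correlating it with the score. A rotation preserves the loss, so no fourth moments appear.

Put $\eps=1/m$, $r_0=\int\tr B\,d\rho$ and $\langle\cdot\rangle=\int\E[\cdot]\,d\rho$. Let $|\cdot|$ be the norm of $F$. Set $A=F^{-1}WF^{-1}$ and $|V|_*^2=V^\top A^{-1}V$, so that $A^{-1}B=F$ and $|BY|_*^2=W(Y,Y)$. It suffices to consider a sequence of admissible models and estimators with $\eps\to0$ and
\begin{equation}
\langle W(\eta,\eta)\rangle\le\eps r_0+O(\eps^2).\label{eq:apriori}
\end{equation}
Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac14]$ and $0$ on $[1,\infty)$. For small $\delta>0$, let $\chi=\chi_0(|\eta|^2/\delta^2)$. For a polynomial $q$ on $T_\theta\Theta$, let $\overline q$ denote its mean under $\mathcal N(0,F^{-1})$.

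\textit{Step 1: A basic inequality.} Let $V(\theta,\eta)\in T_\theta\Theta$ be smooth and vanish for $|\eta|\ge\delta$. By (\ref{eq:error}), it is a smooth vector field in $\theta$ for each $x$, with bounds that are uniform in $x$. By Lemma~\ref{lem:error},
\begin{equation}
\Div V=\Div_0V-\tr(\partial V\,\Lambda_\eta),\label{eq:chain}
\end{equation}
where $\partial$ is the derivative in $\eta$ and $\Div_0$ is the divergence with $\eta$ held parallel.

Apply (\ref{eq:div}) to $fV$ and integrate over $x$. Fubini's theorem applies because $\int|df|\,d\mu\le\sqrt{mn}$. This gives $\langle s(V)\rangle=-\langle\Div V+u(V)\rangle$. The same argument with nonrandom fields shows that $\E[s]=0$ for $\rho$-almost every $\theta$.

Let $v\in L^2(\rho)$ be a nonrandom vector field, and put $u'=u-A^{-1}v$. Admissibility gives $\eps\langle s^\top As\rangle\le r_0$. Expanding $\langle|V-\eps v-\eps As|_*^2\rangle\ge0$, we obtain
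\begin{equation}
\langle|V|_*^2\rangle\ge-\eps r_0-\eps^2\langle|v|_*^2\rangle-2\eps\langle\Div V+u'(V)\rangle.\label{eq:basic}
\end{equation}

\textit{Step 2: First-order estimates.} We claim that, for every smooth field $q$ of quadratic forms,
\begin{equation}
\langle q(\eta)\rangle=\eps\int\overline q\,d\rho+o(\eps),\qquad\big\langle\min(|\eta|^2,|\eta|^3)\big\rangle=o(\eps).\label{eq:first}
\end{equation}
Inequality (\ref{eq:basic}) holds with any smooth metric $W'$ in place of $W$. Use it with $v=0$ and $V=\chi B'\eta$, where $B'=F^{-1}W'$. Then $-\Div V-u(V)=\tr B'+O((1+|u|)|\eta|)$. By (\ref{eq:apriori}) and the Cauchy-Schwarz inequality,
\[
\langle\chi^2W'(\eta,\eta)\rangle\ge\eps\int\tr B'\,d\rho-O(\eps^{3/2}).
\]
Taking $W'=W\pm cq$ with small $c>0$ and comparing with (\ref{eq:apriori}) proves the first claim. Taking $W'=W$ gives $\langle|\eta|^2\mathbf 1_{|\eta|\ge\delta}\rangle=o(\eps)$ for each small $\delta$. The second claim follows, since $\min(|\eta|^2,|\eta|^3)\le\delta|\eta|^2+|\eta|^2\mathbf 1_{|\eta|\ge\delta}$. From now on, $\delta$ is fixed.

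\textit{Step 3: Rotating the error.} Let $\varphi$ be a smooth function with values in $[0,1]$ and compact support in $\{\rho>0\}$. In an adapted basis, define
\[
\Omega(\eta)_{ij}\coloneqq-\frac{\varphi}{w_i}\sum_kT_{ijk}\eta_k,\qquad V\coloneqq\chi\,Be^{\Omega(\eta)}\eta.
\]
The operator $\Omega(\eta)$ is $W$-skew, so $|V|_*^2=\chi^2W(\eta,\eta)$. The quadratic and cubic Taylor terms of $V$ are $Q=B\Omega\eta$ and $Q_3=\frac12B\Omega^2\eta$. By Lemma~\ref{lem:gamma}, the symmetric coefficients of $Q$ are
\begin{equation}
Q_{ijk}=-\tfrac12\varphi\,w_iM_{ijk}.\label{eq:Q}
\end{equation}
Skewness gives $F(\eta,Q)=0$ and $F(\eta,Q_3)=-\frac12|Q|_*^2$. Take the Laplacian in $\eta$ of the first identity, and apply Gaussian integration by parts to the second. This yields
\begin{equation}
\tr\partial Q=-F(\overline Q,\eta),\qquad
2\,\overline{\tr\partial Q_3}=-|\overline Q|_*^2-2\sum w_i^{-1}Q_{ijk}^2.\label{eq:traces}
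\end{equation}

Choose $v=\overline Q$ in the unbiased case, and $v=\overline Q+F^{-1}\beta$ in the general case. In both cases $u'$ is in $L^2(\rho)$ and is smooth on $\{\rho>0\}$. By (\ref{eq:Lambda}), (\ref{eq:chain}) and (\ref{eq:traces}),
\begin{equation}
-\Div V-u'(V)=\tr B+\ell(\eta)+q(\eta)+(1-\chi)\,u'(B\eta)+O\big(\min(|\eta|^2,|\eta|^3)\big),\label{eq:expand}
\end{equation}
where
\begin{align*}
\ell(\eta)&=F(v-\overline Q,\eta)-\beta(\eta),\\
q(\eta)&=\tr(B\Lambda_\eta^{(2)})+\tr\partial Q_3-(\nabla_iQ^i_{jk})\eta^j\eta^k-u'(Q).
\end{align*}
The remainder is uniform and $q$ is smooth, because $V-\chi B\eta$ and $Q$ vanish outside the support of $\varphi$. In the unbiased case $\langle\ell(\eta)\rangle=0$, and in the general case $\ell=0$.

For the cutoff term in (\ref{eq:expand}), we use $(1-\chi)^2\le1-\chi^2$ to get
\[
2\eps\,|(1-\chi)u'(B\eta)|\le(1-\chi^2)W(\eta,\eta)+\eps^2\,(u'^\top Au')\,\mathbf 1_{|\eta|>\delta/2}.
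\]
The last term has mean $o(\eps^2)$. Indeed, $u'^\top Au'$ is a fixed $\rho$-integrable function, and the event has joint probability $O(\eps)$. Substituting (\ref{eq:expand}) into (\ref{eq:basic}) and using (\ref{eq:first}), we find
\begin{equation}
\langle W(\eta,\eta)\rangle\ge\eps r_0+\eps^2\int(2\overline q-|v|_*^2)\,d\rho-o(\eps^2).\label{eq:almost}
\end{equation}

\textit{Step 4: The coefficient.} Since $\overline Q{}^i=Q^i_{jk}F^{jk}$, we have $(\nabla_iQ^i_{jk})F^{jk}=\Div\overline Q+\sum Q_{ijk}N_{ijk}$. By (\ref{eq:div}) and (\ref{eq:traces}), the integral in (\ref{eq:almost}) equals
\[
\int\Big(\kappa-2\sum w_i^{-1}Q_{ijk}^2-2\sum Q_{ijk}N_{ijk}-|v-\overline Q|_*^2\Big)d\rho
=\int\Big(\kappa+(2\varphi-\varphi^2)\gamma-|v-\overline Q|_*^2\Big)d\rho,
\]
where we used (\ref{eq:Q}) and Lemma~\ref{lem:gamma}. The term $|v-\overline Q|_*^2$ is $0$ in the unbiased case and $\beta^\top W^{-1}\beta$ in the general case. Letting $\varphi$ increase to $1$ on $\{\rho>0\}$, after $\eps\to0$, proves both lower bounds.\hfill$\square$

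\section{Proof of Theorem~\ref{thm:opt}: Attainment}\label{app:upper}
We keep $\eps$, $A$ and $\chi_0$ from Appendix~\ref{app:lower}. All estimates below are uniform on a neighborhood of the support of $\rho$ with compact closure in $U$.

\textit{Step 1: The model.} In an adapted basis, let $\Xi_{il}=\frac12\sum_{j,k}M_{ijk}M_{ljk}$. By Lemma~\ref{lem:gamma}, $\tr(A\Xi)=\gamma$. Fix $\delta>0$ and set
\[
P=F\Delta+\Delta^\top F+\Xi+\delta F,\qquad\tilde F=F-\eps P.
\]
In $\tilde F$-orthonormal coordinates $z$ on $T_\theta\Theta$, let $\phi_\eps$ be the probability density proportional to $e^{-z^\top z/2}\chi_0(\eps^{1/4}z^\top z)^2$. Put
\[
h(z)=-\frac16\sum_{i,j,k}\tau_{ijk}z_iz_jz_k+\frac{\int z_1^4\phi_\eps}{6\int z_1^2\phi_\eps}\sum_{i,k}\tau_{iik}z_k.
\]
This does not depend on the choice of orthonormal coordinates. The function $h$ is odd, and $\int z\,h\,\phi_\eps=0$ by the rotational symmetry of $\phi_\eps$. On the support of $\phi_\eps$, we have $\sqrt\eps\,h=O(\eps^{1/8})$. So for small $\eps$, the function $(1+\sqrt\eps\,h)\phi_\eps$ is a probability density with mean exactly zero.

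Draw $z$ from this density, observe $y=\Exp_\theta(\sqrt\eps\,z)$, and take $\hat\theta=y$. Then $\eta=\sqrt\eps\,z$, the estimator is unbiased, and all moments of $z$ converge to those of a standard Gaussian. Moreover, $\Sigma=\eps(1+O(\eps^2))\tilde F^{-1}$. Therefore
\begin{equation}
\tr(W\Sigma)=\eps\tr B+\eps^2\tr(AP)+O(\eps^3)=\eps\tr B+\eps^2(\kappa+\gamma+\delta\tr B)+O(\eps^3).\label{eq:risk}
\end{equation}

\textit{Step 2: Its FIM.} With respect to a fixed smooth volume on $\Theta$, the density of $y$ is
\[
f(y|\theta)=c_\eps\,j(\theta,y)\,e^{-\tilde F(z,z)/2}\,\chi_0\big(\eps^{1/4}\tilde F(z,z)\big)^2\,\big(1+\sqrt\eps\,h(z)\big).
\]
Here $c_\eps$ is a constant and $j$ is a Jacobian, whose logarithm has derivatives that are bounded uniformly in $\eps$. The function $\sqrt f$ is smooth and compactly supported in $y$. Hence $\E[s]=0$, identity (\ref{eq:pyth}) holds, and $\Phi=\E[\Lambda_\eta]=I+\eps\Delta+o(\eps)$.

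By Lemma~\ref{lem:error}, $\nabla_Xz=-\eps^{-1/2}X+O(\sqrt\eps\,|z|^2)$. We differentiate the factors of $f$ in turn. The Gaussian factor contributes $\eps^{-1/2}\tilde F(X,z)-\frac12N(X,z,z)$ to $s(X)$. The last factor contributes $\frac12\tau(X,z,z)$ plus a nonrandom term, and $j$ contributes a nonrandom term. In each case the error is $\sqrt\eps$ times a polynomially bounded function of $z$.

The contribution of the cutoff has an exponentially small second moment. Indeed, the factor $\chi_0^2$ cancels the denominator of its squared logarithmic derivative, which vanishes unless $z^\top z\ge\eps^{-1/4}/4$. Thus
\[
s(X)=(\text{an affine function of }z)-\tfrac12M(X,z,z)+o_{L^2}(1).
\]
The residual $r$ in (\ref{eq:pyth}) is the part of $s$ orthogonal to the affine functions of $z$. Convergence of the moments gives $\E[rr^\top]=\Xi+o(1)$. By (\ref{eq:pyth}), the FIM of the model is
\[
\mathcal I=\eps^{-1}F-P+F\Delta+\Delta^\top F+\Xi+o(1)=mF-\delta F+o(1).
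\]
So $\mathcal I\prec mF$ for large $m$. Letting $\delta$ tend to zero slowly enough in (\ref{eq:risk}) proves the upper bound in (\ref{eq:opt}), together with its uniform pointwise form.

By Nash's theorem \cite{nash}, every smooth Riemannian manifold has a smooth isometric embedding into a Euclidean space. Let $\iota$ be such an embedding for the metric $mF-\mathcal I$. Appending an independent observation with law $\mathcal N(\iota(\theta),I)$ makes the FIM exactly $mF$ and does not change the risk.

\textit{Step 3: Biased estimators.} We shift the estimator by a term of order $\eps$, as is usual in second-order minimax theory \cite{levit}. Let $Y$ be a smooth vector field with compact support in $\{\rho>0\}$, and use the estimator $\Exp_y(\eps Y(y))$ in the same model. In normal coordinates at $\theta$, its error is
\[
\eta+\eps Y+\eps\nabla_\eta Y+O(\eps|\eta|^2+\eps^2).
\]
Since $\E[\eta]=0$ and $\Sigma=\eps F^{-1}+O(\eps^2)$, the risk changes by
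\[
\eps^2\int\big(W(Y,Y)+2B^i_j\nabla_iY^j\big)\,d\rho+o(\eps^2)=\eps^2\int\big(W(Y,Y)-2\beta(Y)\big)\,d\rho+o(\eps^2),
\]
where we used (\ref{eq:div}). Letting $Y$ approach $W^{-1}\beta$ in $L^2(\rho)$ proves the upper bound in (\ref{eq:bayes}).\hfill$\square$

\begin{thebibliography}{99}
\bibitem{hendriks} H. Hendriks, ``A Cram\'er-Rao type lower bound for estimators with values in a manifold,'' \emph{J. Multivariate Anal.}, vol.~38, 1991.
\bibitem{oller} J. M. Oller and J. M. Corcuera, ``Intrinsic analysis of statistical estimation,'' \emph{Ann. Statist.}, vol.~23, 1995.
\bibitem{smith} S. T. Smith, ``Covariance, subspace, and intrinsic Cram\'er-Rao bounds,'' \emph{IEEE Trans. Signal Process.}, vol.~53, 2005.
\bibitem{boumal} N. Boumal, ``On intrinsic Cram\'er-Rao bounds for Riemannian submanifolds and quotient manifolds,'' \emph{IEEE Trans. Signal Process.}, vol.~61, 2013.
\bibitem{sun} L. Sun, Z. Lin, and L. Liu, ``Toward an asymptotic efficiency theory on regular parameter manifolds,'' arXiv:2510.13703, 2025.
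\bibitem{bonnabel} S. Bonnabel and A. Barrau, ``An intrinsic Cram\'er-Rao bound on Lie groups,'' arXiv:1506.05662, 2015.
\bibitem{solo} V. Solo and G. S. Chirikjian, ``On the Cram\'er-Rao bound in Riemannian manifolds with application to $SO(3)$,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2020.
\bibitem{labsir} S. Labsir, A. Renaux, J. Vil\`a-Valls, and \'E. Chaumette, ``Barankin, McAulay-Seidman and Cram\'er-Rao bounds on matrix Lie groups,'' \emph{Automatica}, vol.~156, 2023.
\bibitem{gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er-Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.
\bibitem{jupp} P. E. Jupp, ``A van Trees inequality for estimators on manifolds,'' \emph{J. Multivariate Anal.}, vol.~101, 2010.
\bibitem{bouchard} F. Bouchard, A. Renaux, G. Ginolhac, and A. Breloy, ``Intrinsic Bayesian Cram\'er-Rao bound with an application to covariance matrix estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.
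\bibitem{KC} S. Khan and G. S. Chirikjian, ``Parameter estimation on homogeneous spaces,'' arXiv:2411.00258, 2024.
\bibitem{bhattacharyya} A. Bhattacharyya, ``On some analogues of the amount of information and their use in statistical estimation,'' \emph{Sankhy\=a}, vol.~8, 1946.
\bibitem{krishnan} S. R. Krishnan, ``Refining Cram\'er-Rao bound with multivariate parameters: An extrinsic geometry perspective,'' arXiv:2509.18978, 2025.
\bibitem{efron} B. Efron, ``Defining the curvature of a statistical problem (with applications to second order efficiency),'' \emph{Ann. Statist.}, vol.~3, 1975.
\bibitem{amari} S. Amari and H. Nagaoka, \emph{Methods of Information Geometry}. Amer. Math. Soc., 2000.
\bibitem{amir} M. Amir and S. Ghosh, ``On higher-order geometric refinements of classical covariance asymptotics: An approach via intrinsic and extrinsic information geometry,'' arXiv:2604.12725, 2026.
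\bibitem{wijsman} R. A. Wijsman, ``On the attainment of the Cram\'er-Rao lower bound,'' \emph{Ann. Statist.}, vol.~1, 1973.
\bibitem{jarrett} R. G. Jarrett, ``Bounds and expansions for Fisher information when the moments are known,'' \emph{Biometrika}, vol.~71, 1984.
\bibitem{henmi} M. Henmi and R. Kobayashi, ``Hooke's law in statistical manifolds and divergences,'' \emph{Nagoya Math. J.}, vol.~159, 2000.
\bibitem{ay} N. Ay and S. Amari, ``A novel approach to canonical divergences within information geometry,'' \emph{Entropy}, vol.~17, 2015.
\bibitem{KN} S. Kobayashi and K. Nomizu, \emph{Foundations of Differential Geometry}, vol.~II. Interscience, 1969.
\bibitem{pennec} X. Pennec, ``Curvature effects on the empirical mean in Riemannian and affine manifolds: A non-asymptotic high concentration expansion in the small-sample regime,'' arXiv:1906.07418, 2019.
\bibitem{said} S. Said, L. Bombrun, Y. Berthoumieu, and J. H. Manton, ``Riemannian Gaussian distributions on the space of symmetric positive definite matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
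\bibitem{nash} J. Nash, ``The imbedding problem for Riemannian manifolds,'' \emph{Ann. of Math.}, vol.~63, 1956.
\bibitem{levit} B. Y. Levit, ``On asymptotic minimax estimates of the second order,'' \emph{Theory Probab. Appl.}, vol.~25, 1980.
\end{thebibliography}

\end{document}
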